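# A Shorter Proof of the Robust Value Iteration Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a finite, discounted Markov decision process whose transition probabilities lie in a compact set, in which the rows for different state-action pairs can be mixed independently. The main theorem of Bagnell, Ng and Schneider states that one fixed model in the set is an optimal adversary, and that robust value iteration converges to the best worst-case value. This note gives a self-contained proof with no fixed-point step. A stationary controller secures the *upper* limit of the iterates, and a fixed model holds every controller to their *lower* limit. Playing the two against each other proves convergence and the optimality of both at once. The paper's complexity bound follows for a fixed discount factor, given an efficient routine for the inner minimization.

## 1 Introduction

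A controller designed for one model may perform badly when that model is slightly wrong. One remedy is to specify a set of plausible models and optimize against the worst of them. Theorem 1 of [Bagnell *et al.*, 2001] shows that dynamic programming does this for finite discounted problems, provided the set is compact and its rows can be mixed independently. An earlier treatment of such problems is [Satia and Lave, 1973], and the standard later ones are [Iyengar, 2005] and [Nilim and El Ghaoui, 2005].

The usual proof descends from [Shapley, 1953] and [Blackwell, 1965] and has two stages. The first shows that the Bellman operator is a contraction and applies Banach's theorem, obtaining a fixed point and the convergence of the iterates. The second verifies that strategies which are greedy for the fixed point are optimal. Bagnell *et al.* rely on the contraction theorem through their Lemma 1, and the recent notes of [Grand-Clément, 2026] also proceed through fixed points of contractions.

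Another approach uses order in place of distance. In related problems, a fixed point has been obtained by order-theoretic arguments [Kamihigashi, 2014], by Perron's method [Liu and Schikorra, 2013], and by iterating from a starting point that makes the sequence monotone [Luiro *et al.*, 2012]. These arguments avoid Banach's theorem, but they keep a separate stage for solving the Bellman equation.

The proof below removes that stage. Verification needs only an inequality for each player, and the two inequalities may concern different vectors. The upper and lower limits of the iterates supply them. Verification then also proves that the iterates converge.

The ingredients are known. Passing to upper and lower limits and comparing them is the method of half-relaxed limits from the theory of viscosity solutions [Barles and Perthame, 1987; Barles and Souganidis, 1991], which is the closest antecedent. Upper and lower limits of value iteration also appear in Proposition 3.1 of [Bertsekas, 2016]. Lemma 1 below is the standard verification identity, familiar from reward shaping [Ng *et al.*, 1999]. The contribution is their arrangement, which I have not seen used for this theorem: the play between the two players takes the place of both a fixed-point theorem and a separate comparison principle.

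## 2 Uncertainty Sets and the Game

The state space $\mathcal X$ and the control set $\mathcal A$ are finite and nonempty. The reward in state $i$ is $R(i)$, with $R_{\max}=\max_i|R(i)|$, and the discount factor satisfies $0\le\gamma<1$. A *model* $P$ assigns a next-state distribution $P_i^a$, called a *row*, to each state $i$ and control $a$. An *uncertainty set* $\mathcal P$ is a nonempty set of models, and $\mathcal P_i^a=\{P_i^a:P\in\mathcal P\}$. We write $p\cdot V=\sum_jp(j)V(j)$. Inequalities and limits of vectors are taken state by state.

### 2.1 General Sets

In the *dynamic game*, the controller sees the state $X_t$ and picks a control $A_t$. The disturber sees this choice and picks $p_t\in\mathcal P_{X_t}^{A_t}$. Then $X_{t+1}$ is drawn from $p_t$. A *strategy* for either player is any measurable rule, possibly randomized and depending on the whole past. For a controller strategy $\sigma$ and a disturber strategy $\tau$, put

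$$J(\sigma,\tau)(i)=\sum_{t\ge0}\gamma^t\,E[R(X_t)],\qquad X_0=i.$$

In the *static game*, the controller is restricted to stationary Markovian policies. The disturber is restricted to a single model $P\in\mathcal P$, meaning the strategy $p_t=P_{X_t}^{A_t}$.

The following identity needs no assumption on $\mathcal P$.

**Lemma 1** *For any strategies $\sigma,\tau$, any start state $i$ and any $W\in\mathbb R^{\mathcal X}$,*

$$J(\sigma,\tau)(i)-W(i)=\sum_{t\ge0}\gamma^t\,E\big[R(X_t)+\gamma\,p_t\cdot W-W(X_t)\big].\tag{1}$$

*Proof:* Since $E[p_t\cdot W]=E[W(X_{t+1})]$, the first $n$ terms on the right telescope to

$$\sum_{t<n}\gamma^tE[R(X_t)]+\gamma^nE[W(X_n)]-W(i).\tag{2}$$

Let $n\to\infty$. ■

### 2.2 Convex Sets

We use the notion of convexity of [Bagnell *et al.*, 2001], which is stronger than the ordinary one.

**Definition 1** *An uncertainty set $\mathcal P$ is* convex *if, for all $P,S\in\mathcal P$ and all $\alpha:\mathcal X\times\mathcal A\to[0,1]$, it contains the model with rows $\alpha(i,a)P_i^a+(1-\alpha(i,a))S_i^a$.*

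Only weights $0$ and $1$ will be needed. They show that a model stays in $\mathcal P$ when its row at $(i,a)$ is exchanged for any other element of $\mathcal P_i^a$.

**Example 1** *Confining each row separately to a nonempty closed convex set of distributions gives a compact convex uncertainty set. Interval bounds and relative-entropy balls are of this kind.*

For compact $\mathcal P$, define

$$Q_V(i,a)=R(i)+\gamma\min_{p\in\mathcal P_i^a}p\cdot V,\qquad (TV)(i)=\max_{a\in\mathcal A}Q_V(i,a).$$

Robust value iteration is the recursion $V_{n+1}=TV_n$. (The source prints this update without $\gamma$, and its dynamic payoff with an extra factor $1/n$. We read both according to the discounted criterion in its equation (1).) Averages, minima and maxima preserve order and commute with adding a constant. So for any constant $c\ge0$,

$$V\le W+c\quad\Longrightarrow\quad TV\le TW+c.\tag{3}$$

**Theorem 1** *Let $\mathcal X$ and $\mathcal A$ be finite, let $0\le\gamma<1$, and let $\mathcal P$ be compact and convex in the sense of Definition 1. From any $V_0$, value iteration converges to a vector $V^*$. There are a deterministic stationary policy $\pi^*$ and a model $P^*\in\mathcal P$ such that*

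$$J(\sigma,P^*)\le V^*\le J(\pi^*,\tau)\qquad\text{for all strategies }\sigma,\tau.\tag{4}$$

*Consequently, in both the dynamic and the static game, and for every initial distribution $\mu$,*

$$\mu\cdot V^*=\max_\sigma\inf_\tau\ \mu\cdot J(\sigma,\tau)=\min_\tau\sup_\sigma\ \mu\cdot J(\sigma,\tau),\tag{5}$$

*with the maximum attained at $\pi^*$ and the minimum at $P^*$.*

*Proof:* By induction, $\|V_n\|_\infty\le\max\{\|V_0\|_\infty,\,R_{\max}/(1-\gamma)\}$. Hence

$$U=\limsup_nV_n\qquad\text{and}\qquad L=\liminf_nV_n$$

are finite. Fix $c>0$. As $\mathcal X$ is finite, $V_n\le U+c$ and $L\le V_n+c$ for all large $n$. By (3), $V_{n+1}\le TU+c$ and $TL\le V_{n+1}+c$. Letting $n\to\infty$ and then $c\to0$ gives

$$U\le TU,\qquad TL\le L.\tag{6}$$

Let $\pi^*(i)$ maximize $Q_U(i,\cdot)$, and let $P^*$ minimize $\sum_{i,a}P_i^a\cdot L$ over the compact set $\mathcal P$. Each row of $P^*$ minimizes $p\cdot L$ over $\mathcal P_i^a$, since otherwise exchanging that row would lower the sum. So (6) says that, at every state $i$,

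$$
\begin{aligned}
R(i)+\gamma\,p\cdot U-U(i)&\ge0&&\text{for all }p\in\mathcal P_i^{\pi^*(i)},\\
R(i)+\gamma\,(P^*)_i^a\cdot L-L(i)&\le0&&\text{for all }a\in\mathcal A.
\end{aligned}
$$

Thus every term in the sum (1) is nonnegative when $W=U$ and the controller plays $\pi^*$. Every term is nonpositive when $W=L$ and the disturber plays $P^*$. Therefore, for all $\sigma$ and $\tau$,

$$\boxed{\,J(\sigma,P^*)\ \le\ L\ \le\ U\ \le\ J(\pi^*,\tau).\,}$$

At $\sigma=\pi^*$ and $\tau=P^*$ the two ends coincide. So $L=U$, the iterates converge, and (4) holds. Both games allow $\pi^*$ and $P^*$, so (5) follows from (4) and the inequality $\sup\inf\le\inf\sup$. ■

Several familiar facts can be read off. By (5), $V^*$ does not depend on $V_0$. Since $U=L=V^*$, (6) becomes the Bellman equation $V^*=TV^*$, and the proof shows that one-step look-ahead on $V^*$ is optimal for either player, however ties are broken. In the static game the inner extrema in (5) are also attained. There $J$ is a uniformly convergent series of polynomials in the policy and the model, both of which range over compact sets.

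In practice the inner minimization is solved only approximately, so we state the algorithm with a tolerance.

**Algorithm 1** *Robust Value Iteration with Tolerance $\eta$*

1. *Set $\tilde V_0=0$.*
2. *For $k=1,\dots,n$, compute each $\tilde Q_k(i,a)$ to within $\eta$ of $Q_{\tilde V_{k-1}}(i,a)$, and set $\tilde V_k(i)=\max_a\tilde Q_k(i,a)$.*
3. *Return a policy $\pi$ with $\pi(i)$ maximizing $\tilde Q_n(i,\cdot)$.*

**Corollary 1** *Under the hypotheses of Theorem 1, let $\epsilon>0$ and $\eta=\epsilon(1-\gamma)^2/4$. Let $n$ be a positive integer with $n\ge(1-\gamma)^{-1}\ln(1+R_{\max}/\eta)$. Then Algorithm 1 returns a policy satisfying $J(\pi,\tau)\ge V^*-\epsilon$ for every $\tau$.*

*Proof:* Put $e_k=(\gamma^kR_{\max}+\eta)/(1-\gamma)$. Since $V^*=J(\pi^*,P^*)$, we have $\|\tilde V_0-V^*\|_\infty\le e_0$. If $\tilde V_{k-1}$ is within $e_{k-1}$ of $V^*$, then $\tilde Q_k$ is within $\gamma e_{k-1}+\eta=e_k$ of $Q_{V^*}$, and so $\tilde V_k$ is within $e_k$ of $TV^*=V^*$. By induction,

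$$Q_{V^*}(i,\pi(i))\ge\tilde V_n(i)-e_n\ge V^*(i)-2e_n.$$

Lemma 1 with $W=V^*$ now gives $J(\pi,\tau)\ge V^*-2e_n/(1-\gamma)$. Finally $\gamma^nR_{\max}\le e^{-(1-\gamma)n}R_{\max}\le\eta$, so $2e_n/(1-\gamma)\le\epsilon$. ■

The algorithm performs $n|\mathcal X||\mathcal A|$ approximate linear minimizations, and the tolerance allows the results to be rounded. For fixed $\gamma$ and rational data, it therefore runs in polynomial time whenever those minimizations do. This is the source's Corollary 1, with its assumption about convex programming made explicit.

## 3 Nearly Markovian Decision Problems

Keep the hypotheses of Theorem 1. Suppose the true process is not Markovian, but after every history ending in state $i$ and control $a$, its next-state distribution lies in $\mathcal P_i^a$. Such a process is a disturber strategy, so by (4) the policy $\pi^*$ earns at least $V^*$ on it. No controller can guarantee more over this class of processes, because the class contains $P^*$.

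The source also charges the disturber for its choices. To cover this, replace $R(i)$ by a reward $r(i,a,p)$ that is continuous in $p$, placed inside the minimum defining $Q_V$. Let $R_{\max}$ bound $|r|$, and choose $P^*$ to minimize $\sum_{i,a}\big(r(i,a,P_i^a)+\gamma P_i^a\cdot L\big)$. The proofs of Lemma 1 and Theorem 1 are otherwise unchanged.

## 4 Path Planning

One might suspect that the proof conceals a contraction argument. However, it used $\gamma<1$ only to bound the iterates and to pass to the limit in (2). It therefore also applies to some undiscounted problems in which $T$ is not a contraction. Results of the following kind belong to the theory of stochastic shortest path games [Patek and Bertsekas, 1999], and this one is included only to illustrate the method.

**Proposition 1** *Let $\mathcal X$, $\mathcal A$ and $\mathcal P$ be as in Theorem 1, and let $\gamma=1$. Suppose a goal state $g$ is absorbing under every model and control, with $R(g)=0$ and $R(i)<0$ for $i\ne g$. Suppose also that some $B\in\mathbb R^{\mathcal X}$ satisfies $B\le TB$. Then value iteration converges from every $V_0$ with $V_0(g)=0$. Its limit satisfies (4) for some deterministic stationary $\pi^*$ and some $P^*\in\mathcal P$, where $J$ now takes values in $[-\infty,0]$.*

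*Proof:* Choose $c\ge0$ with $B-c\le V_0\le c$. By (3) and $R\le0$, every $V_n$ obeys the same bounds. Also $V_n(g)=0$. So $U$ and $L$ are finite and vanish at $g$, and we obtain (6), $\pi^*$ and $P^*$ as before.

Fix a start state $i$ and two strategies. If $J(i)>-\infty$, then $\sum_t\Pr(X_t\ne g)<\infty$. Hence $E[U(X_n)]$ and $E[L(X_n)]$ tend to zero, and (1) holds for $W=U$ and $W=L$. The case $J(i)=-\infty$ cannot occur under $\pi^*$, because there (2) with $W=U$ is nonnegative for every $n$. Under $P^*$ that case gives $J(i)\le L(i)$ trivially. So the boxed chain holds, and the conclusion follows as in Theorem 1. ■

For example, take one state besides the goal, with reward $-1$ and two deterministic controls, "wait" and "go to the goal". On vectors vanishing at $g$, the operator is $v\mapsto\max(v,0)-1$, and $v=-1$ serves as $B$. The $k$-th power of this map is a translation on $v\ge k$, so no power is a contraction in any norm.

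## 5 Conclusions and Further Work

For finite discounted problems with a compact uncertainty set satisfying Definition 1, the theorem reduces to one telescoping sum and one chain of inequalities. The contraction proof also needs a comparison like (3), a greedy selection and a verification step. In addition it needs a fixed-point theorem or, if written out in full, a Cauchy estimate and a passage to the limit. Here a bound on the iterates and the passage to (6) suffice, and convergence needs no argument of its own. The saving is one stage of a proof that was already short.

Finiteness of $\mathcal X$ is what makes the bounds leading to (6) hold at all states simultaneously. On infinite state spaces this can fail, while the contraction argument remains available. It would be interesting to know which compactness assumptions let the present argument extend there with equal economy.

## References

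[Bagnell *et al.*, 2001] J. A. Bagnell, A. Y. Ng, and J. G. Schneider. Solving uncertain Markov decision processes. Technical report, Robotics Institute, Carnegie Mellon University, 2001.

[Barles and Perthame, 1987] G. Barles and B. Perthame. Discontinuous solutions of deterministic optimal stopping time problems. *RAIRO Modélisation Mathématique et Analyse Numérique*, 21, 1987.

[Barles and Souganidis, 1991] G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis*, 4, 1991.

[Bertsekas, 2016] D. P. Bertsekas. Regular policies in abstract dynamic programming. arXiv:1609.03115, 2016.

[Blackwell, 1965] D. Blackwell. Discounted dynamic programming. *Annals of Mathematical Statistics*, 36, 1965.

[Grand-Clément, 2026] J. Grand-Clément. Robust Markov decision processes: An introduction using convex optimization and game theory. arXiv:2611.06672, 2026.

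[Iyengar, 2005] G. N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30:257–280, 2005.

[Kamihigashi, 2014] T. Kamihigashi. Elementary results on solutions to the Bellman equation of dynamic programming: Existence, uniqueness, and convergence. *Economic Theory*, 56, 2014.

[Liu and Schikorra, 2013] Q. Liu and A. Schikorra. General existence of solutions to dynamic programming principle. arXiv:1307.1860, 2013.

[Luiro *et al.*, 2012] H. Luiro, M. Parviainen, and E. Saksman. On the existence and uniqueness of $p$-harmonious functions. arXiv:1211.0430, 2012.

[Ng *et al.*, 1999] A. Y. Ng, D. Harada, and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *International Conference on Machine Learning*, 1999.

[Nilim and El Ghaoui, 2005] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 53, 2005.

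[Patek and Bertsekas, 1999] S. D. Patek and D. P. Bertsekas. Stochastic shortest path games. *SIAM Journal on Control and Optimization*, 37, 1999.

[Satia and Lave, 1973] J. K. Satia and R. E. Lave. Markovian decision processes with uncertain transition probabilities. *Operations Research*, 21, 1973.

[Shapley, 1953] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39, 1953.
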